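# The Least Capacity of a Bump

Claude

*Autonomous unpublished manuscript*

## Abstract

A perceptron realizes the same number of dichotomies on every set of $p$ patterns in general position in $d$ dimensions. Flake proposed a similar law for the *hyper-ridge*, a single unit with a bump activation, but for this unit the count depends on the patterns. We ask on which input domains such a law can hold, and how weak a hyper-ridge can be. We show that every infinite domain in general position contains one of $d+1$ canonical sequences, on which we find all of the dichotomies. This gives every possible law, and the least possible growth function for all $p$ and $d$. For $d\ge3$ and large $p$, the least ratio of hyper-ridge to perceptron dichotomies is asymptotic to $(d-1)p/2(d+1)$. The least VC dimension is $\lfloor 3d/2\rfloor+1$. The least capacity is 2, but the transition is not Gaussian: at $p=2(d+1)$ the realizable fraction tends to $\frac34+\frac1{2\pi}$ rather than $\frac12$.

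## 1 Introduction

A *hyper-ridge* computes $\operatorname{sgn}(1-(\mathbf w\cdot\mathbf x-b)^2)$. Equivalently, it takes an affine function $g$ on $\mathbb R^d$ and calls $x$ *inside* when $0<g(x)<1$. For a finite set $Y$, let $D(Y)$ count the subsets that can be put inside with no pattern on the boundary.

Cover [4] showed that a perceptron has $D_p(p,d)=2\sum_{i\le d}\binom{p-1}{i}$ dichotomies on any $p$ patterns in general position. Flake [5] applied Cover's recurrence to the hyper-ridge and obtained

$$F(p,d)=\sum_{i\le d+1}\binom pi .$$

No such formula can hold for all pattern sets. The corners of a square have 16 dichotomies, while a triangle with an interior point has $F(4,2)=15$.

A counting law might still hold if the patterns come from a suitable source. Call an infinite set $X\subset\mathbb R^d$ a *domain* if no $d+1$ of its points lie on a hyperplane. Its *growth function* $\Pi_X(p)$ is the largest value of $D(Y)$ over its $p$-point subsets. We ask two questions. If $D(Y)$ depends only on $|Y|$ throughout a domain, what can the count be? And how small can $\Pi_X$ be? We answer both exactly.

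Earlier work on parallel hyperplanes concerns the largest count. Olafsson and Abu-Mostafa [6] gave an upper bound, and Anthony [1] improved it to one that is tight up to a constant in fixed dimension. We know of no earlier treatment of the least count. Our starting point is that long point sequences contain rapidly stretched subsequences. This is due to Pór [8], who used it to settle a conjecture of Bukh, Loh, and Nivasch [3] on Tverberg partitions. Lemma 2.1 is an infinite version of his theorem, and the dominant-term bookkeeping that follows it is close to his Lemma 2.1.

Section 2 finds and counts the dichotomies that no domain can avoid. Section 3 compares them with those of a perceptron. Section 4 gives a weaker bound that holds for individual pattern sets, and Section 5 concludes.

## 2 The Guaranteed Representation Power of a Hyper-Ridge

We write a dichotomy of a sequence of patterns as a binary word $\sigma$, with 1 for inside. Let $|\sigma|$ be its number of ones, and $\operatorname{ch}(\sigma)$ its number of adjacent unequal letters.

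Fix $k,l\ge0$ with $k+l=d\ge1$. A word $P$ is *left-admissible* if it is constant, or if $P=LM$ with $|L|\le k-1$ and $|L|+\operatorname{ch}(M)\le k$. Subwords may be empty. If $l=0$, we call the left-admissible words *$k$-admissible*. If $l\ge1$, we call $\sigma$ *$k$-admissible* when one of the following holds:

- **(A)** $\sigma=MR$, with $|R|\le l-1$ and $\operatorname{ch}(M)+|R|\le d$;
- **(B)** $\sigma=P1R$, with $|R|=l-1$ and $P$ left-admissible.

Let $G_k(p,d)$ be the number of $k$-admissible words of length $p$. We need two observations.

First, every word with at most $d$ changes or at most $d$ ones is admissible. For changes, take $R$ or $L$ empty. For ones, note that a word with at most $k$ ones is left-admissible, by starting $M$ at its last one.

Second, prefixes of left-admissible words are left-admissible. So if $l\ge1$, $P$ is left-admissible, $\epsilon$ is a letter and $|R|\le l-1$, then $P$ and $P\epsilon R$ are admissible. To see this, cut at the $l$-th one from the end, or use (A) if there are fewer than $l$ ones.

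**Lemma 2.1** *Every domain contains a sequence $x_1,x_2,\dots$ with the following property. For some $k+l=d$, the affine functions have a basis $\varphi_{-k},\dots,\varphi_l$, positive on the sequence, such that $\varphi_0=1$ and*

$$\rho_j(i)=\varphi_j(x_i)/\varphi_{j-1}(x_i)\to\infty\qquad(-k<j\le l).$$

*Every value $0\le k\le d$ occurs in some domain.*

**Proof** A nonzero affine function vanishes at no more than $d$ points of the domain, so ratios are eventually defined. Start with any sequence of distinct points and the function 1, and enlarge the basis one function at a time.

Given $f$ outside the current span, pass to a subsequence on which every $f/\varphi_j$ has a limit in $[-\infty,\infty]$. If one limit is a finite $c\ne0$, replace $f$ by $f-c\varphi_j$ and repeat. The index $j$ decreases at each repetition, so eventually all limits are 0 or infinite. Then $f$ has a place in the order of growth. Pass to a subsequence on which its sign is constant, and negate it if necessary.

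For a given $k$, use the points $(t^{-k},\dots,t^{-1},t,\dots,t^l)$ with $t=1,2,\dots$. They form a domain, since $t^k$ times an affine function of them is a polynomial of degree at most $d$.

□

Put $\Lambda=100d^2$ and $\omega(i)=\prod_j\rho_j(i)$. By thinning the sequence we may assume that

$$\rho_j(i)\ge1,\qquad \rho_j(i')\ge\Lambda\,\omega(i)\,\rho_j(i)\quad\text{for } i<i'. \tag{1}$$

For a nonzero $g=\sum c_j\varphi_j$, let $m_j(i)=|c_j|\varphi_j(x_i)$ be the size of term $j$ at position $i$, and let $E(i)=\max_j m_j(i)$. On moving from $i$ to a later position, terms of positive index grow by a factor of at least $\Lambda\omega(i)$. Terms of negative index shrink by a factor of at least $\Lambda$.

Call $j$ *significant* at $i$ if $m_j(i)\ge E(i)/4d$. The other terms total less than $E(i)/4$. Call the position *plain* if only one index is significant, and *tied* otherwise. At a plain position,

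$$\tfrac34E(i)\le|g(x_i)|\le\tfrac54E(i). \tag{2}$$

If $j$ is significant at $i$ and $j'$ is significant at $i'>i$, then $j\le j'$. Otherwise we would have $m_j(i')/m_{j'}(i')\ge\Lambda/4d>4d$. Moreover, if all significant terms at a position have the same sign, then $g$ has that sign. It follows that **each tied position raises the significant index by at least one, and so does each sign change**. We count ties and sign changes only on disjoint blocks of positions.

**Lemma 2.2** *Under (1), every dichotomy of a finite subsequence is $k$-admissible.*

**Proof** Let $g$ realize $\sigma$. Replacing $g$ by $1-g$ if necessary, assume $c_0\le\frac12$. If every inside position is tied, then $|\sigma|\le d$ and we are done. So let $i_0$ be a plain inside position. By (2), every term at $i_0$ has size at most $\frac43$.

Wherever $g>1$, some nonconstant term has size at least $1/2d$. Let $a$ be the last position at which $g>1$ and a term of negative index has size at least $1/2d$. Let $b$ be the first position at which $g>1$ and a term of positive index does. Either may fail to exist.

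Before $a$ we have $E\ge50d$, so $a<i_0$. Terms of nonnegative index have size at most $\frac43$ there, so only negative indices are significant. By (2), every inside position before $a$ is tied. Let $L$ be the part of $\sigma$ up to and including $a$. Then $|L|\le k-1$, and all significant indices after $a$ are at least $-k+|L|$. Symmetrically, if $R$ is the part from $b$ onward, then $|R|\le l-1$, and all significant indices before $b$ are at most $l-|R|$.

Suppose that $a$ does not exist. Write $\sigma=MR$, with $R$ empty if $b$ does not exist. On $M$ we have $g<1$, so the letters record the sign of $g$. Hence $\operatorname{ch}(M)\le k+l-|R|$, and $\sigma$ is admissible.

Now suppose that $a$ exists. Let $i^*$ be the first position after $a$ with a significant positive index, or $\infty$ if there is none. We claim that $g<1$ strictly between $a$ and $i^*$. At a position there with $g>1$, all terms of negative index would be below $1/2d$, and some term of positive index would be at least $1/2d$. Since $|c_0|\le\frac43$, a positive index would then be significant, which is impossible.

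The letters between $a$ and $i^*$ therefore form a word $M$ with $\operatorname{ch}(M)\le k-|L|$. So $P=LM$ is left-admissible, and we are done if $i^*=\infty$.

Otherwise, use the bounds $1/\omega(i)\le\varphi_j(x_i)\le1$ for $j<0$. The term that defines $a$ has $|c_j|\ge1/2d$, so $E(i^*)\ge1/(2d\,\omega(i^*))$. Some term of positive index thus has size at least $1/(8d^2\omega(i^*))$ at $i^*$, and at least $\Lambda/8d^2>12$ at every later position. By (2), every later inside position is tied. Its significant indices are positive, so there are at most $l-1$ such positions. Thus $\sigma=P\epsilon R'$ with $|R'|\le l-1$, which is admissible.

□

**Lemma 2.3** *After further thinning, every $k$-admissible word is realized on every finite subsequence of its length.*

**Proof** For $0\le z\le d$, let $V_z$ be the span of $\varphi_{-k},\dots,\varphi_{-k+z}$. Every zero is a tied position, so a nonzero member of $V_z$ has at most $z$ zeros. We can therefore prescribe its values at any $z+1$ positions.

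Given a set $Z$ of $z$ positions, take a nonzero $g\in V_z$ that vanishes on $Z$. These ties use up all of the indices. So every position outside $Z$ is plain, with significant index $-k$ plus the number of earlier zeros. Exactly two terms are significant at each zero, and they have opposite signs. Hence $g$ changes sign exactly at the points of $Z$.

To realize a word with $z$ changes, let $Z$ consist of the first position of each run except the first run. Scale $g$ to be small, and positive on the ones outside $Z$. Then perturb it to have the required signs on $Z$. This realizes the word within $V_z$.

Next let $P=LM$ be left-admissible. Constant words are realized by constants, and we may assume that $M$ is nonempty. Choose $Z$ in $M$ as before, and add the ones of $L$. Then $z\le k$, so all terms of $g$ are nonincreasing. The first position $i$ of $M$ is plain, with significant index $-k+|L|<0$. Scale $g$ so that $E(i)=\frac12$. By (2), we have $|g|<1$ on $M$ and $|g|>1$ on $L\setminus Z$. Choosing the sign of $g$ and perturbing on $Z$ realizes $P$ within $V_k$.

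Finally, fix a finite set $Y$, a word $\tau$, and $1\le j\le l$. For all sufficiently late points $x$ of the sequence, two rules hold.

1. If $V_{k+j}$ realizes $\tau$ on $Y$, it realizes $\tau0$ on $Y\cup\{x\}$. Perturb $g$ so that $c_j\ne0$, which makes $|g(x)|\to\infty$.
2. If $V_{k+j-1}$ realizes $\tau$ on $Y$, then $V_{k+j}$ realizes $\tau1$ on $Y\cup\{x\}$. Add $(\frac12-g(x))\varphi_j/\varphi_j(x)$ to $g$; this correction tends to zero on $Y$.

Choose each new point so that both rules hold for every $j$, every subset of the points already chosen, and every word on that subset. These are finitely many requirements.

In case (A), realize $M$ in $V_{d-|R|}$ and append $R$ one letter at a time. In case (B), realize $P$ in $V_k$ and append $1R$.

□

Call a sequence that satisfies Lemmas 2.2 and 2.3 *canonical of type $k$*. The three lemmas answer our questions.

**Theorem 2.4** *Every domain contains a canonical sequence, and every type $0\le k\le d$ occurs. Consequently:*

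1. *The laws $D(Y)=D(|Y|,d)$ that hold throughout some domain are precisely $G_0,\dots,G_d$.*
2. *For all $p$ and $d$, the minimum of $\Pi_X(p)$ over all domains is $G(p,d)=\min_kG_k(p,d)$.*

To put these counts into explicit form, we turn words into walks. Suppose that $\sigma$ has $n>d$ ones, since all other words are admissible. Put

$$e=n-1-d,\qquad N=n-l=e+k+1.$$

For $1\le i<n$, let $\xi_i=+1$ if the $i$-th one is immediately followed by a one, and $\xi_i=-1$ otherwise. Let $\delta=1$ if $\sigma$ begins with a zero, and let $\delta'=1$ if its $N$-th one is immediately followed by a zero. Otherwise these are 0. Let $S$ be the walk from 0 with steps

$$\xi_{N-1},\dots,\xi_1,\ \xi_N,\dots,\xi_{n-1}.$$

**Lemma 2.5** *The word $\sigma$ is $k$-admissible if and only if $S_j\ge e+\delta'$ for some $e<j<N$, or $S_j\ge e+\delta$ for some $N\le j<n$.*

**Proof** In (A) we may assume that $M$ ends with a one, say the $(j+1)$-th, where $N\le j<n$. Each down step contributes two changes, so

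$$\operatorname{ch}(M)+|R|=(\delta+j-S_j)+(n-1-j).$$

This is at most $d$ exactly when $S_j\ge e+\delta$.

If $k=0$, then (B) implies (A) and the first range of $j$ is empty. Otherwise let $P$ be the word in (B), or $\sigma$ itself if $l=0$. It has $N$ ones, and in $P=LM$ we may assume that $M$ begins with a one. Put $j=N-1-|L|$. The condition $0\le|L|\le k-1$ becomes $e<j<N$, and

$$|L|+\operatorname{ch}(M)=N-1-S_j+\delta'.$$

This is at most $k$ exactly when $S_j\ge e+\delta'$.

□

If $n$, $\delta$ and a walk with $r$ down steps are given, the zeros can be placed in $\binom{p-n}{r+\delta}$ ways. By the reflection principle, $\binom{n-1}{\min(r,\,d-\delta-r)}$ such walks reach the level $e+\delta$.

When $k=0$, all of these are admissible except for the walks with $\delta=0$ that climb straight to $e$ and then stay strictly below it. By the ballot theorem, the exceptions number $b_r=\binom{d-1}{d-r}-\binom{d-1}{d-r-1}$ if $2r>d$, and $b_r=0$ otherwise. With the convention $\binom{\cdot}{-1}=0$, we obtain

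$$G_0=\sum_{n\le d}\binom pn+\sum_{n=d+1}^{p}\sum_{r=0}^d\left[\binom{n-1}{\min(r,d-1-r)}\binom{p-n}{r+1}+\left(\binom{n-1}{\min(r,d-r)}-b_r\right)\binom{p-n}{r}\right]. \tag{3}$$

The $d$-admissible words are the mirror images of the $0$-admissible words, so $G_d=G_0$.

For $0<k<d$, reversing the first $N-1$ steps does not change the number of ways to place the zeros. So we may compare the criterion of Lemma 2.5 with the criterion for $k=0$ on the same walk. They can disagree only when $\delta\ne\delta'$ and $\max_{e<j<N}S_j=e$.

In that case, let $h=e-S_{N-1}$, and let $u\ge0$ be the maximum of the walk formed by the last $l-1$ steps. A walk with $\delta=1$ and $\xi_N=+1$ is gained exactly when $u<h$. A walk with $\delta=0$ and $\xi_N=-1$ is lost exactly when $u\le h$. Gains and losses with the same remaining steps have equal weight, so only $u=h$ survives:

$$G_k=G_0-\sum_{n=d+1}^{p}\ \sum_{U,U'}\binom{p-n}{r+1}. \tag{4}$$

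Here $U$ and $U'$ range over walks from 0 with $e+k$ and $l-1$ steps such that $\max_{j>e}U_j=e$ and $\max U'=e-U_{e+k}$. The number $r$ is their total number of down steps.

For example, take $d=3$ and $p=6$. A perceptron has 52 dichotomies, and $F=57$. A canonical sequence of type 0 misses only $101011$, and one of type 2 also misses $110101$. Thus $G_0=63$ and $G_2=62$, so the type matters.

## 3 Comparing Guaranteed Representation Power

We begin with the case in which the patterns greatly outnumber the inputs.

**Theorem 3.1** *For fixed $d$,*

$$G_k(p,d)=\gamma_k\binom p{d+1}+O(p^d),$$

*where $\gamma_k=d-1$ if $k$ is even and $0<k<d$, and $\gamma_k=d$ otherwise. In particular, for $d\ge3$,*

$$\lim_{p\to\infty}\frac1p\,\frac{G(p,d)}{D_p(p,d)}=\frac{d-1}{2(d+1)}.$$

**Proof** We use $\sum_n\binom ni\binom{p-n}j=\binom{p+1}{i+j+1}$. Bounded shifts of $n$ affect only terms of lower order.

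The first product in (3) contributes $\binom p{d+1}$ to leading order for each $r$ with $(d-1)/2\le r\le d-1$. The second does so for each $r$ with $d/2\le r\le d$, except that $b_d=1$ cancels the term $r=d$. This leaves $d$ contributions, so $\gamma_0=\gamma_d=d$.

In (4), fix $h=e-U_{e+k}$. The walk $U$ has $(k+h)/2$ down steps, so $h\equiv k\pmod 2$. By reflection, the number of choices for $U$ is at most

$$\binom{e+k}{i}-\binom{e+k}{i-1},\qquad i=\frac{k-h}2,$$

with equality when $h=0$. The walk $U'$ has at most $l-1-h$ down steps. The total for this $h$ is therefore $O(p^{d+1-h})$.

The value $h=0$ occurs only for even $k$. Its leading term comes from the single walk $U'$ with all steps down, and equals $\binom p{d+1}$. The limit follows from $D_p\sim2\binom pd$.

□

Since $F\sim\binom p{d+1}$, the law $F$ holds on no domain when $d\ge2$. Flake's ratio of $p/2(d+1)$ falls as inputs are added. The guaranteed ratio instead has a coefficient that rises to $\frac12$.

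At the other extreme are the sets that a hyper-ridge shatters. A perceptron has VC dimension $d+1$ on every domain.

**Theorem 3.2** *The least VC dimension of a hyper-ridge on a domain in $\mathbb R^d$ is $\lfloor3d/2\rfloor+1$.*

**Proof** A word that is not admissible has at least $d+1$ ones and at least $d+1$ changes. Each zero takes part in at most two changes, so the word has at least $\lfloor d/2\rfloor+1$ zeros. Its length is therefore at least $\lfloor3d/2\rfloor+2$, and every canonical sequence shatters its subsets of size $\lfloor3d/2\rfloor+1$.

Conversely, take $(01)^{d/2+1}1^{d/2}$ for even $d$, and $(10)^{(d+1)/2}1^{(d+1)/2}$ for odd $d$. These words have length $\lfloor3d/2\rfloor+2$ and $e=0$. For $k=0$, their walks stay below $\delta$ at all positive times. By Lemma 2.5, no subset of that size in a sequence of type 0 is shattered.

□

Between these extremes lies the transition that defines capacity. Let $Z$ be a standard normal variable, and let $\chi$ be the length of an independent standard normal vector in $\mathbb R^3$. If $p=2d+t\sqrt d+o(\sqrt d)$, the central limit theorem shows that both $D_p/2^p$ and $F/2^p$ tend to $\Pr(\sqrt2Z\ge t)$. A hyper-ridge follows a different curve.

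**Theorem 3.3** *If $d\to\infty$ and $p=2d+t\sqrt d+o(\sqrt d)$, then uniformly in $k$,*

$$\frac{G_k(p,d)}{2^p}\to\Pr(\chi+Z\ge t).$$

*In particular, $G(2(d+1),d)/2^{2(d+1)}\to\frac34+\frac1{2\pi}\approx0.909$.*

**Proof** Take a uniformly random word, and let $H=\max_jS_j$. By Lemma 2.5, the word is admissible if $H\ge e+1$ and inadmissible if $H<e$. This remains true for $n\le d$, where $e<0$.

Given $n$ and the number of down steps, all orders of the steps are equally likely. We may therefore compute $H$ from the unreversed walk, and obtain for every $k$

$$\Pr(n-H\le d)\le G_k(p,d)/2^p\le\Pr(n-H\le d+1).$$

Generate the word from two independent streams $\xi$ and $\eta$ of fair signs, with $+1$ standing for the letter 1. Use $\xi$ for each letter that follows a one, and $\eta$ for all other letters. Then $\xi$ supplies the steps of the walk, and

$$2n-p=\sum_{i\le n}\xi_i+\sum_{i\le p-n}\eta_i+O(1).$$

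Both $n/d$ and $(p-n)/d$ tend to 1 in probability. By Donsker's theorem,

$$\frac{2(n-H)-p}{\sqrt d}\ \Rightarrow\ Z-\Big(2\max_{s\le1}B_s-B_1\Big),$$

where $B$ is a standard Brownian motion independent of $Z$. Pitman's theorem [7] states that $2\max_{s\le v}B_s-B_v$ is a three-dimensional Bessel process in $v$. The bracket therefore has the law of $\chi$. Both of our bounds tend to $\Pr(Z-\chi\le-t)=\Pr(\chi+Z\ge t)$.

For $t=0$, the complementary probability is $\Pr(Z>\chi)$. This is the chance that a standard normal vector in $\mathbb R^4$ lies within an angle $\pi/4$ of a fixed direction, which is

$$\frac2\pi\int_0^{\pi/4}\sin^2\theta\,d\theta=\frac14-\frac1{2\pi}.$$

□

Since $G_k(p,d)/2^p$ is nonincreasing in $p$, it tends to 1 for $p\le(2-\varepsilon)d$ and to 0 for $p\ge(2+\varepsilon)d$. So the capacity of 2 proposed in [5] is correct for the least favorable domain. Even there, the curve crosses $\frac12$ later than a perceptron's does, by a number of patterns of order $\sqrt d$.

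## 4 The Representation Power on a Single Pattern Set

A growth function selects the best $p$ patterns of a domain. We can also say something when the patterns are prescribed.

For an affinely independent set $T$ of $d+1$ points, let $\lambda_t$, $t\in T$, be its barycentric coordinates. Call a set $Y$ in general position *generic* if $\lambda_t(x)\ne1$ for all such $T\subset Y$, all $t\in T$, and all $x\in Y\setminus T$. Almost every set is generic. For $x\notin T$, put

$$O(x)=\{t\in T:0<\lambda_t(x)<1\}.$$

**Lemma 4.1** *Let $W$ consist of $m=d+3$ points in general position. Call a pair $\{x,y\}$ bad if $O(x)=O(y)$ for $T=W\setminus\{x,y\}$. There are at most $6m$ bad pairs.*

**Proof** Write a basis of the affine dependencies of $W$ as the rows of a $2\times m$ matrix, with columns $v_x$. This is the Gale transform of $W$. Any two columns are independent, and for $t\in T$,

$$v_t=-\lambda_t(x)v_x-\lambda_t(y)v_y .$$

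Suppose that $v_x,v_{x'},v_y,v_{y'}$ lie counterclockwise in this order in an open half-plane. We claim that $\{x,y\}$ and $\{x',y'\}$ cannot both be bad. Write $[xy]=\det(v_x,v_y)$.

For the pair $\{x',y'\}$ we have $\lambda_x(x')<0$ and $\lambda_x(y')=[xx']/[x'y']>0$. If this pair is bad, then $[xx']\ge[x'y']$. In the same way, if $\{x,y\}$ is bad, then $[yy']\ge[xy]$. Together these contradict

$$[xy][x'y']=[xx'][yy']+[xy'][x'y],$$

since every bracket is positive.

Rotate so that no column is horizontal, and order the columns by their angles modulo $\pi$. Divide the bad pairs into three graphs. The first holds the pairs that lie both above or both below the horizontal axis. The second holds the pairs for which the shorter counterclockwise turn goes from above to below. The third holds the rest.

By the claim, no two edges of the second graph cross in our order. The same is true of the third graph, and of each half of the first. A graph on $m'$ ordered vertices without crossings has at most $2m'$ edges, which gives the bound.

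□

**Theorem 4.2** *If $Y$ is generic and has $p\ge d+1$ points, then $D(Y)\ge F(p,d)$. If $p\ge2d+3$, then also*

$$D(Y)\ge\binom{p-d-2}{d+1}\log_2\frac{d+2}{13}.$$

**Proof** A family of sets *strongly shatters* $T$ if, for some $A$ disjoint from $T$, it contains $A\cup B$ for every $B\subset T$. The reverse Sauer inequality [2] states that a family has at least as many members as there are sets that it strongly shatters.

The function $\lambda_t$ takes the values 0 and 1 on $T$, and neither value elsewhere on $Y$. Small perturbations of it label $T$ arbitrarily without changing any other label. Every set of at most $d+1$ points is thus strongly shattered, which gives the first bound.

For the second, choose $R\subset Y$ with $d+2$ points. For a $(d+1)$-set $T\subset Y\setminus R$, form the incidence matrix whose rows are the sets $O(x)$, $x\in R$. Let $\nu(T,R)$ be its number of distinct columns. Divide the dichotomies into classes by their restrictions to $R$. The perturbations above show that at least $\nu(T,R)$ classes strongly shatter $T$. Applying the reverse Sauer inequality in each class gives

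$$D(Y)\ge\sum_T\nu(T,R).$$

The matrix has at most $2^{\nu}$ distinct rows. By the Cauchy–Schwarz inequality, at least a fraction $2^{-\nu}$ of the pairs $(x,y)\in R\times R$ have $O(x)=O(y)$. Choose $R$ and $T$ uniformly at random. Counting the diagonal separately, Lemma 4.1 gives

$$\mathbb E\,2^{-\nu}\le\frac1{d+2}+\frac{6(d+3)}{\binom{d+3}2}=\frac{13}{d+2}.$$

By Jensen's inequality, $\mathbb E\,\nu\ge\log_2((d+2)/13)$.

□

Canonical sequences can be thinned to be generic, because each forbidden coincidence confines the newest point to a hyperplane. So for $d\ge3$ and $p\to\infty$, the least value of $D(Y)/F(p,d)$ over generic sets lies asymptotically between $\log_2d-O(1)$ and $d-1$. We have not closed this gap.

## 5 Conclusion

A hyper-ridge has no single counting law, but the laws that can hold on a domain are all given by (3) and (4). Their minimum is the power that the unit retains on every domain. It shatters about half again as many patterns as a perceptron, and for large $p$ and $d$ it has about $p/2$ times as many dichotomies. Only its capacity can be brought down to that of a perceptron.

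Flake's formula survives as a lower bound for every generic pattern set, although for large $p$ it is too small by a factor that grows with $d$. We expect that this factor is always of order $d$, as it is for growth functions.

## References

[1] M. Anthony. Partitioning points by parallel planes. *Discrete Mathematics*, 282:17–21, 2004.

[2] B. Bollobás and A.J. Radcliffe. Defect Sauer results. *Journal of Combinatorial Theory, Series A*, 72:189–208, 1995.

[3] B. Bukh, P.-S. Loh, and G. Nivasch. Classifying unavoidable Tverberg partitions. arXiv:1611.01078.

[4] T.M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.

[5] G.W. Flake. The capacity of a bump. In *Advances in Neural Information Processing Systems 8*, 1996.

[6] S. Olafsson and Y.S. Abu-Mostafa. The capacity of multilevel threshold functions. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 10(2):277–281, 1988.

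[7] J.W. Pitman. One-dimensional Brownian motion and the three-dimensional Bessel process. *Advances in Applied Probability*, 7:511–526, 1975.

[8] A. Pór. Universality of vector sequences and universality of Tverberg partitions. arXiv:1805.07197, 2018.
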